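\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ve}{V_{\mathbf{e}}}

\begin{document}
\title{A Short Proof That the Most Likely Infection Path
Starts at a Jordan Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infection spreads in a tree under the Susceptible-Infected model, and
only some of the infected nodes reveal themselves. Luo, Tay and Leng showed
that the most likely infection path explaining such an observation starts
at a Jordan center of the revealed nodes. We give a short, self-contained
proof under the same assumptions. Let $r$ be the largest distance from a
Jordan center to a revealed node. Given any infection path, we keep its
last $r$ time slots and intersect the infected sets with growing balls
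around a Jordan center. The new path is at least as likely as the old one.
The same construction shows that if there are two Jordan centers of
different degrees, only the one of smaller degree is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

By the time a rumor or a disease is noticed, it has usually been spreading
for an unknown length of time, and many of its carriers cannot be seen. An
investigator looking for its origin may have nothing more than the contact
network and a list of known cases. A natural guess is a \emph{Jordan
center}, a node whose largest distance to a known case is as small as
possible.

Luo, Tay and Leng \cite[Theorem~1]{Luo2014} justified this guess for the
discrete time Susceptible-Infected (SI) model on a tree: of all the ways in
which the infection could have produced the observation, the most probable
begins at a Jordan center. The purpose of this paper is to obtain their
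theorem from one direct comparison of two infection paths.

\subsection{Related Works}

Shah and Zaman \cite{Shah2011} studied maximum likelihood source estimation
in a continuous time SI model. The most likely infection path criterion is
due to Zhu and Ying \cite{Zhu2016}, who showed that it selects a Jordan
center in the Susceptible-Infected-Recovered (SIR) model. Their proof has
three stages. It finds the best elapsed time for a fixed source, compares
two neighboring sources, and then shows that every node is joined to a
center by a chain of improving neighbors.

The proof in \cite{Luo2014} has the same stages. They are preceded by two
inductions, which describe a best path for each source and each elapsed
time. The three stages also underlie the results for a heterogeneous SIR
model with sparse observations \cite{Zhu2014}, and for models with
node-dependent rates or reinfection \cite{Luo2017}. For independent
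cascades, \cite{Zhu2015} again compares neighboring sources, and decides
between two centers by the weighted degrees of the infected nodes farthest
from each. These papers treat models that we do not consider. We know of no
earlier proof of the theorem of \cite{Luo2014} that avoids the chain of
neighbor comparisons.

Several of our ingredients are known. Improving a path by shifting it in
time is an idea of \cite{Zhu2016}, also used in \cite{Luo2014}. The ratio
$\lambda_u$ in \eqref{eq:lambda} occurs in the proof of
\cite[Lemma~1]{Luo2014}, and a product formula related to
\eqref{eq:prob} is given for optimized paths in \cite[Lemma~6]{Luo2014}.
The count of susceptible nodes behind Lemma~\ref{lem:boundary} is used in
\cite{Shah2011}. Step~1 in the proof of Theorem~\ref{thm:main} is an
instance of the Helly property of subtrees \cite[Ch.~4]{Golumbic1980}. We
prove everything that we use.

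\subsection{Our Contributions}

We describe an infection path by its successive infected sets, rather than
node by node. This leads to the following.
\begin{enumerate}[(i)]
\item We prove \cite[Theorem~1]{Luo2014} for its whole range of parameters
by trimming an arbitrary infection path to one that starts at a Jordan
center. There is no need to optimize the path for a fixed source, to move
the source one edge at a time, or to know how many centers there are.
\item As a supplement, we identify the optimal sources exactly: they are
the Jordan centers of smallest degree. In \cite{Luo2014}, two centers are
merged into one virtual node and are not compared.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:trees}
contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

In this section, we recall the model and the estimator of \cite{Luo2014},
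and fix our notation.

\subsection{Infection Spreading Model}

Let $G=(V,E)$ be a tree in which every node $u$ has finite degree
$\deg(u)\ge 2$. For $S\subseteq V$, let $\partial S$ be the set of nodes
outside $S$ that have a neighbor in $S$.

At time $0$ a single node, the source, is infected. If $S$ is the infected
set at some time, the nodes of $\partial S$ are \emph{susceptible}. Each of
them is infected in the next time slot with probability $p\in(0,1)$,
independently, and no node ever recovers. Upon infection, a node $u$ (the
source included) independently becomes \emph{explicit} with probability
$q_u\in[0,1]$, and otherwise stays hidden. The assumption made in
\cite{Luo2014} is $\max(0,2-1/p)\le q_u\le 1$, which for $q_u\in[0,1]$ is
equivalent to
\begin{align}\label{eq:lambda}
\lambda_u:=\frac{p(1-q_u)}{1-p}\le 1
\qquad\text{for all } u\in V.
\end{align}

\subsection{Most Likely Infection Path and Source Estimator}

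After an unknown elapsed time $t\ge 0$, we are shown the finite, non-empty
set $\Ve$ of explicit nodes. An \emph{infection path} consistent with
$\Ve$ is a sequence of infected sets $A=(A_0,\dots,A_t)$ such that
$|A_0|=1$, $\Ve\subseteq A_t$, and
\begin{align}\label{eq:growth}
A_k\subseteq A_{k+1}\subseteq A_k\cup\partial A_k,
\qquad 0\le k<t.
\end{align}
This is equivalent to the description by node states in \cite{Luo2014},
since at time $k$ the explicit, hidden and susceptible nodes are
$A_k\cap\Ve$, $A_k\setminus\Ve$ and $\partial A_k$. All infection paths
below are consistent with $\Ve$.

Let $P(A)$ be the probability that the process started from $A_0$ has
infected sets $A_0,\dots,A_t$ and has explicit set $\Ve$ at time $t$. As
$\Ve$ has been observed, we take it to be a possible outcome, so that
$P(A)>0$ for some $A$. A \emph{most likely infection path} maximizes $P(A)$
over all sources, elapsed times and infection paths. The estimator of
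\cite{Luo2014} returns the source of any such path, which we call an
\emph{optimal source}.

\subsection{Some Notations and Definitions}

We call the unique simple path in $G$ between two nodes their
\emph{route}. Let $d(u,v)$ be its length, and let
$B(v,k)=\{u: d(v,u)\le k\}$. Put
\begin{align*}
r=\min_{v\in V}\max_{x\in\Ve}d(v,x).
\end{align*}
A \emph{Jordan center} of $\Ve$ is a node $c$ attaining this minimum, that
is, a node with $\Ve\subseteq B(c,r)$.

By \eqref{eq:growth}, each set $A_k$ of an infection path is finite and
connected, and every node of $\Ve$ is within $t-k$ hops of $A_k$. Taking
$k=0$ shows that $t\ge r$.

\section{Source Estimation for Trees}\label{sec:trees}

In this section, we first show that small infected sets and short elapsed
times make a path more likely. We then prove the main theorem, and finally
compare two Jordan centers.

\subsection{The Probability of an Infection Path}

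\begin{lemma}\label{lem:prob}
There is a constant $C>0$ such that every infection path
$A=(A_0,\dots,A_t)$ satisfies
\begin{align}\label{eq:prob}
P(A)=C\prod_{k=0}^{t-1}(1-p)^{|\partial A_k|}
\prod_{u\in A_t\setminus\Ve}\lambda_u .
\end{align}
\end{lemma}
\begin{IEEEproof}
Write down a factor $1-p$ for each susceptible node in each time slot. Each
of the $|A_t|-1$ infections replaces one such factor by $p$. Each
$u\in A_t$ also contributes $q_u$ if $u\in\Ve$, and $1-q_u$ otherwise. This
gives \eqref{eq:prob} with
$C=(p/(1-p))^{|\Ve|-1}\prod_{u\in\Ve}q_u$, which is positive because some
path has positive probability.
\end{IEEEproof}

\begin{lemma}\label{lem:boundary}
If $S\subseteq T$ are finite, non-empty, connected sets of nodes, then
$2\le|\partial S|\le|\partial T|$.
\end{lemma}
\begin{IEEEproof}
In a tree, adding a boundary node $u$ to a connected set removes $u$ from
the boundary and brings in its $\deg(u)-1\ge1$ other neighbors. The size of
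the boundary therefore never decreases as we grow a single node into $S$
and then into $T$, and it starts at $2$ or more.
\end{IEEEproof}

\subsection{Source Associated with a Most Likely Infection Path}

We can now prove \cite[Theorem~1]{Luo2014}.

\begin{theorem}\label{thm:main}
A most likely infection path exists. Every such path has elapsed time $r$,
and its source is a Jordan center of $\Ve$.
\end{theorem}
\begin{IEEEproof}
Let $A=(A_0,\dots,A_t)$ be any infection path, and let $s=t-r\ge0$.

\emph{Step 1: $A_s$ contains a Jordan center.}
Root $G$ at a Jordan center $z$, and let $c$ be the node of $A_s$ nearest
to $z$. Being connected, $A_s$ lies in the subtree formed by $c$ and its
descendants. Let $x\in\Ve$. If $x$ is in this subtree, then
$d(c,x)\le d(z,x)\le r$. If not, then $c$ is the node of $A_s$ nearest to
$x$, so $d(c,x)\le t-s=r$. Hence $c$ is a Jordan center.

\emph{Step 2: Trimming.}
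We claim that the sets
\begin{align}\label{eq:trim}
A'_k=A_{s+k}\cap B(c,k),\qquad 0\le k\le r,
\end{align}
form an infection path. They are nested, $A'_0=\{c\}$, and
$\Ve\subseteq A'_r$. Let $u\in A'_{k+1}$ with $u\ne c$, and let $w$ be the
next node on the route from $u$ to $c$. The set $A_{s+k}\cup\{u\}$ is
connected and contains $c$, so it contains this route, and
$w\in A_{s+k}$. Also $d(c,w)\le k$. Thus $u$ has the neighbor $w\in A'_k$,
which proves \eqref{eq:growth} for $A'$.

\emph{Step 3: Comparison.}
By Lemma~\ref{lem:boundary}, we have
$|\partial A'_k|\le|\partial A_{s+k}|$, and each of the $s$ discarded sets
$A_0,\dots,A_{s-1}$ has at least two boundary nodes. Since
$A'_r\subseteq A_t$ and $0\le\lambda_u\le1$, Lemma~\ref{lem:prob} gives
\begin{align}\label{eq:compare}
P(A)\le(1-p)^{2s}P(A').
\end{align}
Only finitely many infection paths have elapsed time $r$, as they all stay
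within $2r$ hops of any fixed node of $\Ve$. By \eqref{eq:compare}, the
best of them is a most likely infection path. Finally, if $A$ is any most
likely infection path, then $P(A)>0$ and $P(A)\ge P(A')$, so
\eqref{eq:compare} forces $s=0$. Hence $t=r$ and $A_0=\{c\}$.
\end{IEEEproof}

\subsection{Choosing Between Two Jordan Centers}

The converse of Theorem~\ref{thm:main} fails: a Jordan center need not be
an optimal source. If $\Ve$ consists of two neighbors $a$ and $b$, then
both are Jordan centers and $r=1$. The best one-slot path from
$v\in\{a,b\}$ has probability $q_aq_b\,p(1-p)^{\deg(v)-1}$, which depends
on the degree of $v$. One more trimming shows that the degree always
decides.

\begin{proposition}\label{prop:tie}
The optimal sources are exactly those Jordan centers of $\Ve$ that have the
smallest degree among the Jordan centers.
\end{proposition}
\begin{IEEEproof}
Let $A=(A_0,\dots,A_r)$ be a most likely infection path with source $c$,
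and let $z\ne c$ be a Jordan center. By Theorem~\ref{thm:main}, it suffices
to show that $\deg(z)\ge\deg(c)$, and that $z$ is optimal if equality
holds.

The nodes $c$ and $z$ are neighbors (see also \cite[Lemma~3]{Zhu2016}).
Indeed, a node strictly between them would be closer to each $x\in\Ve$ than
one of $c,z$ is, and so would be within $r-1$ hops of all of $\Ve$. Now
choose $x\in\Ve$ with $d(c,x)=r$. Since $d(z,x)\ne r+1$, the route from $c$
to $x$ passes through $z$. Thus $r\ge1$, and $z$ is the only node of
$B(c,1)$ within $r-1$ hops of $x$. It follows that $z\in A_1$.

Set $A'_0=\{z\}$ and $A'_k=A_k\cap B(z,k)$ for $1\le k\le r$. Then
$\Ve\subseteq A'_r$. Condition \eqref{eq:growth} is immediate for $k=0$,
and for $k\ge1$ it follows as in Step~2, because $z\in A_k$. So $A'$ is an
infection path, and Lemmas~\ref{lem:prob} and~\ref{lem:boundary} give
\begin{align*}
P(A)\ge P(A')\ge(1-p)^{\deg(z)-\deg(c)}P(A)>0.
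\end{align*}
Both assertions follow.
\end{IEEEproof}

In particular, every Jordan center is optimal if the center is unique or if
$G$ is regular.

\section{Conclusion}\label{sec:conclusion}

Every infection path has reached a Jordan center $r$ time slots before the
observation, and restarting it from that center as in \eqref{eq:trim} does
not lower its probability. This proves the theorem of Luo, Tay and Leng. It
also shows what their two assumptions are for: the degree condition ensures
that a smaller infected set has no more susceptible nodes, and the bound on
$q_u$ ensures that dropping a hidden infection does no harm. The argument
uses the common infection probability $p$ and the absence of recovery, and
we make no claim about the other models of
\cite{Zhu2016,Zhu2014,Luo2017,Zhu2015}.

\end{document}
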